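\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Zero crossings of one-bit signals under repeated resampling and requantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The effect of repeatedly applying sinc interpolation and requantization to a one-bit signal is analysed. It is proved that a conversion to a grid which is not coarser than the original one never reduces the number of sign changes. For the signs of the Nyquist samples of a band-limited Gaussian signal with flat spectrum, the crossing rate rises strictly above $1/2$ at the first fractional shift. It nevertheless stays at or below $9/10$ after any number of conversions back and forth between two grids of equal rate, whatever their offset. Finally, for stationary, mixing and symmetric signals whose crossing rate tends to one, any fixed cascade of shifts becomes equivalent to a single shift, and the offsets combine by an explicit nonlinear law.
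\end{abstract}

\begin{keyword}
quantization, interpolation, zero crossings, Hilbert transform
\end{keyword}

\maketitle

\section{INTRODUCTION}

A digital signal is often used on a grid different from the one on which it was acquired. Its samples are then interpolated to the new instants and rounded again to the available levels. Without rounding, this operation is harmless for band-limited signals~\cite{schafer}: a shift of the grid preserves the power spectrum, and successive shifts simply add.

The effect of rounding was studied by Lanucara and Borghi for Gaussian signals with flat spectrum. They evaluated the probability of error for the one-bit quantizer~\cite{LB07}, and then the joint distribution of an output sample and of its target for antisymmetric multilevel quantizers~\cite{LB10}. That distribution describes one sample after one conversion. Its derivation relies on the independence of the input samples, which, as we shall see, the one-bit output does not inherit. It therefore cannot be applied again to a second conversion.

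Here we ask what a conversion does to the zero crossings of a one-bit signal, and where repeated conversions lead. The closest results known to us concern other operations. Kedem and Slud~\cite{kedem} showed that repeated differencing, without intermediate quantization, raises the crossing rate of a stationary sequence, and drives its signs to the alternating sequence when the spectrum reaches the Nyquist frequency. Differencing is a high-pass operation, whereas a shift is all-pass. It is also classical that a bounded band-limited function has a lobe at least one sampling period wide around a point of maximum modulus~\cite{hormander}. The interpolant of random bits, however, is unbounded, and a single sample can be outweighed by its neighbours at any fractional offset.

We show that the crossing rate is nevertheless monotone: at equal or higher sampling rate, one-bit conversions can create crossings but cannot reduce their number. This suggests that white noise might degenerate into the alternating sequence, as it does under differencing. For conversions back and forth between two grids of equal rate we prove that it does not. The proof rests on an exact solution of the dynamics in the limit of nearly alternating signals, which also gives the law by which conversions compose in that limit. We are not aware of earlier statements of these results.

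\section{PRELIMINARIES}
\label{prel}

The sampling period is taken as the unit of time and the two levels as $\pm1$, since the positive scale factor used in Ref.~\cite{LB10} does not affect signs. Given a sequence $u_k=\pm1$, we set $v_k=(-1)^ku_k$ and
\begin{equation}
w(t)=\sum_k u_k\sinc(t-k)=\frac{\sin\pi t}{\pi}\,R(t),\qquad R(t)=\sum_k\frac{v_k}{t-k},
\label{interp}
\end{equation}
where $\sinc t=\sin(\pi t)/(\pi t)$ and sums are limits of symmetric partial sums. The series converges for all $t$ as soon as $\sum_{k\ne0}v_k/k$ converges. The requantized signal is $\tilde u(t)=\sign w(t)$. When $w(t)=0$ the latest input is kept, i.e., $\tilde u(t)=u_{\lfloor t\rfloor}$. The \emph{conversion with offset} $\lambda\in\mathbb R$ is
\begin{equation}
(Q_\lambda u)_j=\tilde u(j+\lambda).
\end{equation}
For integer $k$, $Q_k$ is a plain shift and $Q_{\lambda+k}=Q_kQ_\lambda=Q_\lambda Q_k$. Throughout, $\alpha=\pi\lambda$, the symbol $\langle\cdot\rangle$ denotes expectation, and $\|X\|^2=\langle|X|^2\rangle$.

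By a \emph{stream} we mean a stationary and mixing random sequence $u_k=\pm1$ whose law is invariant under $u\to-u$. The signs of the Nyquist samples of a band-limited Gaussian process with zero mean and flat spectrum are independent. They form the \emph{white stream}.

For a stream, $v$ is stationary too. Cotlar's theorem~\cite{cotlar} states that $\sum_{k\neq0}v_k/k$ converges almost surely for every stationary integrable sequence, so that $w$ is well defined. Since $Q_\lambda$ is odd and commutes with shifts, $Q_\lambda u$ is again a stream.

Let $v_k=\int_0^1e^{2\pi\ii k\nu}\,\dd Z(\nu)$ be the spectral representation of $v$. Its spectral measure $S$ has no atoms, because $u$ is mixing and has zero mean. The Fourier series of a function of bounded variation converges boundedly, so Eq.~(\ref{interp}) also holds in mean square, and
\begin{equation}
a_j:=(-1)^jw(j+\lambda)=\int_0^1e^{2\pi\ii j\nu}\,e^{\ii\alpha(2\nu-1)}\,\dd Z(\nu).
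\label{spectral}
\end{equation}
The quantities to be followed through the conversions are the crossing rate, its complement, and the mean interpolated amplitude:
\begin{equation}
r(u)=\Pr\{u_0\ne u_1\},\qquad d(u)=1-r(u),\qquad m_\lambda(u)=\langle|w(\lambda)|\rangle .
\end{equation}
Note that $d(u)=\Pr\{v_0\neq v_1\}=\int_0^1\sin^2(\pi\nu)\,\dd S(\nu)$.

\section{THEORETICAL ANALYSIS}
\label{analysis}

We first derive a deterministic constraint linking neighbouring outputs. We then solve a continuous-time model of the conversion and estimate its distance from the discrete one.

Let $s<0<t$ with $t-s\le1$. From Eq.~(\ref{interp}),
\begin{equation}
R(t)-R(s)=\sum_kc_kv_k,\qquad c_k=\frac1{t-k}-\frac1{s-k}.
\label{ck}
\end{equation}
The coefficient $c_0$ is positive and all the others are negative. As in the classical proofs of Bernstein-type inequalities by interpolation formulas~\cite{boas}, the extreme case is then a pure tone:
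\begin{equation}
v_0\,[R(t)-R(s)]\ge\sum_kc_k=\pi\,[\cot\pi t-\cot\pi(s+1)]\ge0,
\label{dominance}
\end{equation}
where the last step uses $0<t\le s+1<1$.

Suppose that $\tilde u(t)\ne u_0$. By the rule for ties, $u_0w(t)<0$, so that $v_0R(t)<0$ and hence $v_0R(s)<0$. Since $\sin\pi s<0$, this gives $u_0w(s)>0$. On moving the origin to any integer $j$, we obtain
\begin{equation}
s<j<t,\quad t-s\le1\quad\Longrightarrow\quad \tilde u(s)=u_j\ \text{ or }\ \tilde u(t)=u_j .
\label{between}
\end{equation}
For a stream and $0<\lambda<1$, Eq.~(\ref{between}) and stationarity give
\begin{align}
r(Q_\lambda u)&=\Pr\{\tilde u(\lambda-1)\ne u_0\}+\Pr\{\tilde u(\lambda)\ne u_0\}\nonumber\\
&=\Pr\{\tilde u(\lambda)\ne u_1\}+\Pr\{\tilde u(\lambda)\ne u_0\}\nonumber\\
&=r(u)+2\Pr\{u_0=u_1\ne\tilde u(\lambda)\}.
\label{rate}
\end{align}
Since shifts do not change $r$, it follows that $d(Q_\lambda u)\le d(u)$ for every real $\lambda$.

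We now turn to the continuous-time model. A \emph{binary wave} is a measurable stationary process $V(t)=\pm1$ with no spectral line at zero frequency. Let $H$ be the Hilbert transform, with kernel $1/(\pi t)$ and frequency response $-\ii\sign\nu$, and let
\begin{equation}
M_\lambda V=V\cos\alpha+(HV)\sin\alpha .
\end{equation}
The response $e^{-\ii\alpha\sign\nu}$ of this phase shifter is the limit of the one in Eq.~(\ref{spectral}) for slowly varying $v$, i.e., for $\nu$ close to $0$ modulo $1$. We define the \emph{phase} $\theta(t)$ of a binary wave by
\begin{equation}
e^{\ii\theta}=\tan\Big[\frac\pi4\,(V+\ii HV)\Big],
\label{phase}
\end{equation}
or, equivalently, by $V=\sign\cos\theta$ and $HV=(2/\pi)\artanh\sin\theta$. It is shown in \ref{appA} that $\theta(t)$ is uniformly distributed, and that
\begin{equation}
\sign(M_\lambda V)\ \text{ is a binary wave with phase }\ \theta-\pi g(\lambda).
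\label{rotation}
\end{equation}
Here $g$ is the continuous increasing bijection of $\mathbb R$ defined by
\begin{equation}
g(\lambda)=\frac2\pi\arctan\exp\Big(-\frac\pi2\cot\pi\lambda\Big)\quad(0<\lambda<1),\qquad g(\lambda+1)=g(\lambda)+1 .
\label{g}
\end{equation}

The uniformity of $\theta$ is a stationary version of the Stein--Weiss lemma~\cite{SW}. It implies that $\zeta=V(0)\,HV(0)$ has the same symmetric law for every binary wave, namely
\begin{equation}
\Pr\{\zeta>c\}=\frac2\pi\arctan e^{-\pi c/2},
\label{sech}
\end{equation}
with density $1/[2\cosh(\pi c/2)]$ and unit variance. Thus $E(\lambda):=\langle|M_\lambda V|\rangle=\langle|\cos\alpha+\zeta\sin\alpha|\rangle$ does not depend on $V$. On integrating Eq.~(\ref{sech}) we find, for $0<\lambda\le1/2$,
\begin{equation}
E(\lambda)=\cos\alpha+\frac{8\sin\alpha}{\pi^2}\sum_{n\ge0}\frac{(-1)^n\,e^{-(2n+1)(\pi/2)\cot\alpha}}{(2n+1)^2}.
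\label{E}
\end{equation}
In particular, $E(1/2)=8G/\pi^2$, where $G$ is Catalan's constant.

The two models are linked through step functions, a device going back to M.~Riesz~\cite{riesz}. Let $\tau$ be uniform on $(-1/2,1/2)$ and independent of the stream. The \emph{envelope} of a sequence $b$ is the process equal to $b_k$ for $|t-\tau-k|<1/2$. The envelope $V$ of $v$ is a binary wave, which we call the wave of $u$. Let $b$ be real, square integrable and jointly stationary with $v$, and let $B$ be its envelope. In \ref{appB} we prove that
\begin{equation}
\big|\langle b_0a_0\rangle-\langle B(t-\lambda)\,M_\lambda V(t)\rangle\big|\le\frac16\sqrt{d(u)}\;\|b_1-b_0\| .
\label{compare}
\end{equation}

Two choices of $b$ are needed. For $b_j=(-1)^j(Q_\lambda u)_j$ we have $\langle b_0a_0\rangle=m_\lambda(u)$, $|B|=1$, and $\|b_1-b_0\|^2=4d(Q_\lambda u)\le4d(u)$. Therefore
\begin{equation}
m_\lambda(u)\le E(\lambda)+\frac{d(u)}3 .
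\label{amp1}
\end{equation}
For $b=a$, with envelope $A$, Eq.~(\ref{spectral}) gives $\|a_0\|=1$ and $\|a_1-a_0\|^2=4d(u)$. Since also $\|M_\lambda V\|=1$,
\begin{equation}
\|A(t-\lambda)-M_\lambda V(t)\|^2\le\frac{2\,d(u)}3 .
\label{close}
\end{equation}
Equation~(\ref{amp1}) is weak for small offsets. There we shall use the following bound, derived in \ref{appC} for $0<\lambda\le1/2$:
\begin{equation}
m_\lambda(u)\le\cos(\lambda\omega_*)+1.24\,e^{-(\pi/2)\cot\alpha}\sin\alpha,\qquad \omega_*=\arccos[1-2r(u)].
\label{amp2}
\end{equation}

\section{THEORETICAL RESULTS}
\label{results}

The first result concerns a single conversion, and its first part involves no statistical assumption.

\begin{result}
\label{r1}
Let $u_k=\pm1$ be any sequence for which the series~(\ref{interp}) converges, and let $t_0<\dots<t_N$ have gaps not exceeding $1$. Then $\tilde u(t_0),\dots,\tilde u(t_N)$ has at least as many sign changes as $(u_k)_{t_0\le k\le t_N}$. For a stream, $r(Q_\lambda u)\ge r(u)$ for every $\lambda$. For the white stream and $0<\lambda<1$,
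\begin{equation}
r(Q_\lambda u)=\frac12+\Pr\Big\{\sum_{k\ne0,1}\frac{\varepsilon_k}{k-\lambda}>\frac1{\lambda(1-\lambda)}\Big\}>\frac12,
\label{white}
\end{equation}
where the $\varepsilon_k$ are independent symmetric signs.
\end{result}

Indeed, an open gap $(t_m,t_{m+1})$ contains at most one integer $j$. By Eq.~(\ref{between}), inserting $u_j$ between the two outputs adds no sign change. After all these insertions the list contains the inputs as a subsequence, which proves the first claim. The second was obtained from Eq.~(\ref{rate}).

For the white stream, the last term of Eq.~(\ref{rate}) equals $\Pr\{u_0w(\lambda)<0\mid u_0=u_1\}$, which is the probability in Eq.~(\ref{white}). It is positive because the harmonic series diverges: finitely many signs can be fixed so as to exceed the threshold, and the remaining sum is nonnegative with probability at least $1/2$. In particular, the output is not white, although its target is.

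The second result limits the growth of the crossing rate, uniformly in the number of conversions and in the offset.

\begin{result}
\label{r2}
Let $0<\lambda<1$. Let $u^{(0)}$ be the white stream, and let $u^{(1)},u^{(2)},\dots$ be obtained by applying $Q_\lambda$ and $Q_{-\lambda}$ alternately. Then
\begin{equation}
\frac12=r(u^{(0)})<r(u^{(1)})\le r(u^{(2)})\le\dots\le\frac9{10}.
\end{equation}
The same holds when $Q_{1/2}$ is applied at every stage.
\end{result}

The last sentence follows from the rest, because $Q_{1/2}$ and $Q_{-1/2}$ differ by a shift. In view of Result~\ref{r1}, only the upper bound needs proof.

Let $u$ be a stream, $u'=Q_\lambda u$, and $w'$ the interpolant of $u'$. By joint stationarity and the evenness of the sinc function,
\begin{equation}
m_\lambda(u)=\langle u'_0\,w(\lambda)\rangle=\langle u_0\,w'(-\lambda)\rangle\le m_{-\lambda}(u').
\label{energy}
\end{equation}
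This is the usual energy argument for symmetric threshold networks~\cite{goles,kosko}, and it holds for either sign of $\lambda$. Hence every even stage $u=u^{(2n)}$ satisfies $m_\lambda(u)\ge\mu(\lambda)$, where $\mu(\lambda)=m_\lambda(u^{(0)})$.

By the monotonicity of $r$, it suffices to show that any stream with $m_\lambda(u)\ge\mu(\lambda)$ has $r(u)\le9/10$. The reversal $u_k\to u_{1-k}$ preserves $r$ and the law of the white stream, and exchanges $m_\lambda$ with $m_{1-\lambda}$. We may thus assume $\lambda\le1/2$.

It is verified in \ref{appD} that
\begin{equation}
\mu(\lambda)-E(\lambda)\ge\frac1{30}\qquad(1/7\le\lambda\le1/2).
\label{gap}
\end{equation}
In this range Eq.~(\ref{amp1}) gives $d(u)\ge1/10$, as required.

For $\lambda\le1/7$ we use $\mu(\lambda)\ge\sinc\lambda\ge1-\alpha^2/6$, where $\sinc\lambda$ is the value of $\langle u_0w(\lambda)\rangle$ for the white stream. The function $1.24\,e^{-(\pi/2)\cot\alpha}/\alpha$ is increasing, and is below $0.11$ at $\alpha=\pi/7$. Equation~(\ref{amp2}) then gives
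\begin{equation}
\cos(\lambda\omega_*)\ge1-0.28\,\alpha^2>\cos(0.79\,\alpha),
\end{equation}
the last step following from $\cos x\le1-x^2/2+x^4/24$. Thus $\omega_*<0.79\,\pi$ and $r(u)=(1-\cos\omega_*)/2<9/10$. This completes the proof.

The third result describes the regime of crossing rate close to one.

\begin{result}
\label{r3}
Let $u$ be any stream and $d=d(u)$. Let $\lambda_1,\dots,\lambda_n\in[-1,1]$, and define $\lambda_*$ by
\begin{equation}
g(\lambda_*)=g(\lambda_1)+\dots+g(\lambda_n),
\label{addition}
\end{equation}
with $g$ given by Eq.~(\ref{g}). Then
\begin{equation}
\Pr\{(Q_{\lambda_n}\cdots Q_{\lambda_1}u)_0\ne(Q_{\lambda_*}u)_0\}\le21\,n^{2/3}d^{1/9}.
\label{cascade}
\end{equation}
Moreover, for $0\le\lambda\le1$,
\begin{equation}
\big|\Pr\{(Q_\lambda u)_0\ne u_0\}-g(\lambda)\big|\le4\,d^{1/3}.
\label{flips}
\end{equation}
\end{result}

To prove it, suppose that $\Pr\{|X|\le c\}\le2c$ for all $c>0$. Then, for any $Y$,
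\begin{equation}
\Pr\{XY\le0\}\le\inf_{c>0}\Big(2c+\frac{\|X-Y\|^2}{c^2}\Big)=3\,\|X-Y\|^{2/3}.
\label{signs}
\end{equation}
The hypothesis holds for $X=\cos\theta$ with $\theta$ uniform. It also holds for $X=M_\lambda V$, because the density of $\cos\alpha+\zeta\sin\alpha$ does not exceed $1$ at points $|x|\le1/2$. This is immediate when $|\sin\alpha|\ge1/2$. Otherwise $\cosh y\ge|y|$ bounds the density by $1/(\pi|x-\cos\alpha|)<1$, the case $\sin\alpha=0$ being trivial.

Let $|\lambda|\le1$, and let $V$ and $V'$ be the waves of $u$ and $Q_\lambda u$. We have $V'=\sign A$ wherever $A\ne0$, and $\Pr\{V'(t)\ne V'(t-\lambda)\}\le d$. Equations~(\ref{close}) and~(\ref{signs}) therefore give
\begin{equation}
\Pr\{V'\ne\sign M_\lambda V\}\le3\,(2d/3)^{1/3}+d\le4\,d^{1/3}.
\label{onestep}
\end{equation}
For $0\le\lambda\le1$, Eq.~(\ref{rotation}) shows that $\sign M_\lambda V$ differs from $V$ with probability $g(\lambda)$. This proves Eq.~(\ref{flips}).

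To accumulate the errors we measure them on the phase, where the map~(\ref{rotation}) is an isometry. On the strip $|\mathrm{Re}\,F|\le1$ the function $\tan(\pi F/4)$ has modulus at most $1$, so its derivative has modulus at most $\pi/2$. Hence two jointly stationary binary waves satisfy
\begin{equation}
\|e^{\ii\theta_1}-e^{\ii\theta_2}\|\le\frac{\pi}{\sqrt2}\,\|V_1-V_2\|=\pi\sqrt{2\Pr\{V_1\ne V_2\}} .
\end{equation}
By Result~\ref{r1}, $d$ does not increase along the cascade, so Eq.~(\ref{onestep}) applies to every stage with the initial value of $d$. The triangle inequality shows that the phase $\theta_{\rm out}$ of the final wave obeys
\begin{equation}
\|e^{\ii\theta_{\rm out}}-e^{\ii[\theta-\pi g(\lambda_*)]}\|\le\pi\sqrt8\;n\,d^{1/6}.
\end{equation}
The same estimate holds for $Q_{\lambda_*}u$. In fact $|\lambda_*|\le n$, so that $Q_{\lambda_*}$ consists of one conversion with offset in $[-1,1]$ and at most $n-1$ unit shifts, whose values of $g$ add up to $g(\lambda_*)$. We now apply Eq.~(\ref{signs}) to the cosines of the two final phases. Since $3\,(2\pi\sqrt8)^{2/3}<21$, Eq.~(\ref{cascade}) follows.

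\section{AN APPLICATION TO SAMPLING RATE CONVERSION}

Consider the ideal converter of Ref.~\cite{LB10}, which raises the rate by a factor $L/D>1$. With a one-bit quantizer its outputs are $\tilde u(mD/L)$. By Result~\ref{r1} it delivers at least as many crossings per unit time as it receives. This remains true for irrational ratios, and under any jitter of the output clock that keeps the gaps within one input period.

Neither hypothesis can be dropped. At a lower rate there are too few output samples to carry the crossings of an alternating input. If the quantizer has two positive levels $y_1<y_2$, the input $\dots,y_1,-y_2,y_1,-y_2,\dots$ has the interpolant
\begin{equation}
\frac{y_1-y_2}2+\frac{y_1+y_2}2\cos\pi t,
\end{equation}
which is negative at every half-integer. A half-sample shift then removes all the crossings.

For shifts at equal rate, the monotonicity survives in practical filters. Let the kernel be $\Omega(t)\sinc t$, where the window $\Omega\ge0$ has bounded support and is nonincreasing in $|t|$. For $t=\lambda\in(0,1)$ and $s=\lambda-1$, the coefficients in Eq.~(\ref{ck}) become $c_k=\rho_k-\rho_{k+1}$, with $\rho_k=\Omega(\lambda-k)/(\lambda-k)$. They are nonpositive for $k\neq0$ and add up to zero. The argument leading to Eq.~(\ref{rate}) is therefore unchanged.

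Finally, let $u$ consist of the signs of the samples of a zero-mean Gaussian signal whose spectrum is flat on $(1-\epsilon)/2\le|f|\le1/2$ and zero elsewhere. The samples have correlation $(-1)^k\sinc(\epsilon k)$, so $u$ is a stream with $d=\pi^{-1}\arccos(\sinc\epsilon)$, which vanishes with $\epsilon$. Suppose that a shift by one whole period is performed in $n$ equal conversions. The target is $u_{j+1}$, which equals $-u_j$ except with probability $d$. Result~\ref{r3} gives the following limits of the probability of error as $\epsilon\to0$:
\begin{center}
\begin{tabular}{c|cccc}
$n$&2&3&4&10\\\hline
$1-n\,g(1/n)$&0&0.267&0.478&0.949
\end{tabular}
\end{center}
Thus two half-sample conversions are asymptotically exact, while four quarter-sample conversions leave almost half of the bits wrong.

\section{CONCLUSIONS}

One-bit sinc resampling at equal or higher rate never reduces the number of zero crossings. When a signal is converted back and forth between two grids of equal rate, its mean interpolated amplitude is monotone as well. For nearly alternating streams this amplitude is close to the universal value $E(\lambda)$. The white stream starts above that value, and so it can never degenerate into the alternating sequence. Near the alternating sequence, conversions act as rotations of a phase and compose according to Eq.~(\ref{addition}).

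The bound $9/10$ and the exponents in Result~\ref{r3} are not claimed to be optimal, and Eq.~(\ref{cascade}) is informative only for very small $d$. For an unlimited cascade of arbitrary offsets, Result~\ref{r1} shows that the crossing rate converges, but we have not determined whether a white input can then reach the limit $1$. Nor have we proved that the individual bits settle in the setting of Result~\ref{r2}.

\appendix

\section{Derivation of Eq.~(\ref{rotation})}
\label{appA}

We adapt to stationary processes the classical correspondence between two-valued functions and inner functions (see Ref.~\cite{garcia}, Sec.~3.4).

A measurable, stationary, square integrable process has almost surely a Poisson extension to the points $t+\ii s$, $s>0$. The extension multiplies the component of frequency $\nu$ by $e^{-2\pi|\nu|s}$. It is therefore analytic exactly when negative frequencies are absent. As $s\to\infty$, it tends in mean square to the component of frequency zero.

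The process $F=V+\ii HV$ contains only strictly positive frequencies. Its extension is thus analytic and tends to $0$. It also satisfies $|\mathrm{Re}\,F|\le1$. Hence $\Theta=\tan(\pi F/4)$ is analytic, is bounded by $1$, tends to $0$, and has boundary values $e^{\ii\theta}$.

For $k\ge1$, the bounded analytic function $\Theta^k$ is the Poisson extension of $e^{\ii k\theta}$. It follows that $e^{\ii k\theta}$ contains only strictly positive frequencies. In particular $\langle e^{\ii k\theta}\rangle=0$, so $\theta$ is uniform.

For a constant $\beta$, put $\psi=\theta-\beta$. Since $\psi$ is uniform, the expansion
\begin{equation}
\sign\cos\psi+\frac{2\ii}\pi\artanh\sin\psi=\frac4\pi\arctan e^{\ii\psi}=\frac4\pi\sum_{k\ge0}\frac{(-1)^ke^{\ii(2k+1)\psi}}{2k+1}
\end{equation}
converges in mean square, and its sum contains only strictly positive frequencies. Its real part is therefore a binary wave, and its imaginary part is the Hilbert transform of that wave. In other words, $\sign\cos(\theta-\beta)$ has phase $\theta-\beta$.

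Now let $0<\lambda<1$ and $\beta=\pi g(\lambda)$, so that $\cos\beta=\tanh[(\pi/2)\cot\alpha]$. The condition $M_\lambda V>0$ reads
\begin{equation}
\sin\theta>-\cos\beta\;\sign\cos\theta .
\end{equation}
On $(-\pi/2,\pi/2)$ this means $\theta>\beta-\pi/2$, and on $(\pi/2,3\pi/2)$ it means $\theta<\beta+\pi/2$. Hence $\sign M_\lambda V=\sign\cos(\theta-\beta)$ almost surely. The other values of $\lambda$ follow from $M_0V=V$ and $M_{\lambda+1}=-M_\lambda$.

\section{Derivation of Eq.~(\ref{compare})}
\label{appB}

Define the cross-spectral measure by $\langle v_kb_0\rangle=\int_0^1e^{2\pi\ii k\nu}\,\dd S_{vb}$. From Eq.~(\ref{spectral}),
\begin{equation}
\langle b_0a_0\rangle=\int_0^1e^{\ii\alpha(2\nu-1)}\,\dd S_{vb}.
\label{B1}
\end{equation}
The envelope of the sequence $e^{2\pi\ii k\nu}$ is $\sum_n\sinc(\nu+n)\,e^{2\pi\ii(\nu+n)(t-\tau)}$, and the average over $\tau$ removes products of terms with different $n$. This shows that $V$ has no spectral lines, and that
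\begin{equation}
\langle B(t-\lambda)M_\lambda V(t)\rangle=\int_0^1\sum_n\sinc^2(\nu+n)\,e^{2\ii\alpha(\nu+n)-\ii\alpha\sign(\nu+n)}\,\dd S_{vb}.
\label{B2}
\end{equation}
With $z=e^{2\ii\alpha}$, the last exponential equals $e^{\ii\alpha(2\nu-1)}z^n$ for $n\ge0$ and $e^{\ii\alpha(2\nu-1)}z^{n+1}$ for $n<0$. Since $\sum_n\sinc^2(\nu+n)=1$, the difference between Eqs.~(\ref{B1}) and~(\ref{B2}) is
\begin{equation}
\int_0^1e^{\ii\alpha(2\nu-1)}\,\frac{\sin^2\pi\nu}{\pi^2}\,[\Gamma_z(\nu)+\Gamma_{\bar z}(1-\nu)]\,\dd S_{vb},
\label{B3}
\end{equation}
where, on writing $q=e^{-s}$,
\begin{equation}
\Gamma_z(x)=\sum_{n\ge1}\frac{1-z^n}{(n+x)^2}=\int_0^\infty s\,e^{-xs}\,\frac q{1-q}\,\frac{1-z}{1-qz}\,\dd s .
\end{equation}

In the identity $2(1-qz)=(1+q)(1-z)+(1-q)(1+z)$, the two terms on the right are perpendicular in the complex plane. Hence $|1-z|/|1-qz|\le2/(1+q)$, and
\begin{equation}
|\Gamma_z(x)|\le\Gamma_{-1}(x)=2\sum_{n=1,3,5,\dots}\frac1{(n+x)^2}.
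\end{equation}
By convexity, $\Gamma_{-1}(\nu)+\Gamma_{-1}(1-\nu)\le\Gamma_{-1}(0)+\Gamma_{-1}(1)=\pi^2/3$. The modulus of~(\ref{B3}) is thus at most $\frac13\int\sin^2(\pi\nu)\,|\dd S_{vb}|$. By the Cauchy--Schwarz inequality for cross-spectra, this integral is at most $\sqrt{d(u)}\,\|b_1-b_0\|/2$, which gives Eq.~(\ref{compare}).

\section{Derivation of Eq.~(\ref{amp2})}
\label{appC}

With $x_+=\max(x,0)$, we write
\begin{equation}
m_\lambda(u)=\langle u_0w(\lambda)\rangle+2\,\langle[-u_0w(\lambda)]_+\rangle .
\end{equation}
On setting $\omega=\pi|2\nu-1|$, the first term is $\int\cos(\lambda\omega)\,\dd S$, while $\int\cos\omega\,\dd S=1-2r(u)$. As a function of $\cos\omega$, the quantity $\cos\lambda\omega$ has derivative $\lambda\sin(\lambda\omega)/\sin\omega$. This increases with $\omega\in(0,\pi)$, because $\omega\cot\omega$ decreases. The function is therefore concave, and Jensen's inequality bounds the first term by $\cos(\lambda\omega_*)$.

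For the second term, let $h$ be the average of $HV(0)$ over $\tau$ at fixed $u$:
\begin{equation}
h=-\frac1\pi\sum_{k\ne0}\Lambda_kv_k,\qquad\Lambda_k=\int_{-1}^1\frac{1-|s|}{k+s}\,\dd s=-\Lambda_{-k}.
\end{equation}
For $k\ge1$, convexity gives $\Lambda_k\ge1/k$. Moreover $\Lambda_k$ is the second difference of $k\ln k$, so that $\sum_{k\ge1}(\Lambda_k-1/k)=1-\gamma$, where $\gamma$ is Euler's constant. We also have
\begin{equation}
\sum_{k\ne0}\Big|\frac1{\lambda-k}+\frac1k\Big|=\sum_{k\ge1}\frac{2\lambda}{k^2-\lambda^2}=\frac1\lambda-\pi\cot\alpha .
\end{equation}
On replacing $1/(\lambda-k)$ by $-\Lambda_k$ for $k\ne0$ in Eq.~(\ref{interp}), we obtain
\begin{equation}
u_0w(\lambda)\ge(c+v_0h)\sin\alpha,\qquad c=\cot\alpha-\frac{2(1-\gamma)}\pi .
\end{equation}
Since $V(0)=v_0$, the product $v_0h$ is the conditional mean of $\zeta$ given $u$. Jensen's inequality, the symmetry of $\zeta$, Eq.~(\ref{sech}), and $\arctan x\le x$ then give
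\begin{equation}
2\,\langle[-u_0w(\lambda)]_+\rangle\le2\,\langle(\zeta-c)_+\rangle\sin\alpha\le\frac{8\,e^{1-\gamma}}{\pi^2}\,e^{-(\pi/2)\cot\alpha}\sin\alpha .
\end{equation}
Equation~(\ref{amp2}) follows, since $8e^{1-\gamma}/\pi^2<1.24$.

\section{Derivation of Eq.~(\ref{gap})}
\label{appD}

We bound $\mu$ from below by
\begin{equation}
\ell(\lambda)=\begin{cases}\sinc\lambda&\text{on }[1/7,1/3],\\[2pt] 0.79+(1/2-\lambda)^2&\text{on }[1/3,1/2],\end{cases}
\end{equation}
the two intervals being treated separately. The first bound was noted in Sec.~\ref{results}. For the second, put $s=1/2-\lambda\in[0,1/6]$ and
\begin{equation}
p=\sinc\lambda+\sinc(1-\lambda)=\frac4\pi\,\frac{\cos\pi s}{1-4s^2}.
\end{equation}
By the product formula for the cosine, $p$ decreases with $s$. Its values at the endpoints show that $1.24\le p\le1.28$.

Given $u_0=u_1$, the mean of $|w(\lambda)|$ is at least $p$. Given $u_0=-u_1$, the variable $w(\lambda)$ is a weighted sum of independent signs with variance $1-(1/2-2s^2)p^2$. Szarek's inequality~\cite{szarek} states that any such sum $X$ obeys $\langle|X|\rangle\ge\|X\|/\sqrt2$. Hence
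\begin{equation}
\mu(\lambda)\ge\frac p2+\sqrt{\frac{1-(1/2-2s^2)\,p^2}8}.
\end{equation}
The right side is concave separately in $p$ and in $s^2$, so it suffices to compare it with $0.79+s^2$ at four corners. For $p=1.24$ and $p=1.28$ it equals $0.79$ and $0.7903\ldots$ at $s=0$, and $0.8189\ldots$ and $0.8243\ldots$ at $s=1/6$. This proves $\mu\ge\ell$.

Next, $E(\lambda)=\langle|\cos\pi\lambda+\zeta\sin\pi\lambda|\rangle\le1$ satisfies $E''\ge-\pi^2E\ge-\pi^2$ in the sense of distributions, while $\ell''\le2$ on each interval. Thus $(\ell-E)''\le12$. On a subinterval of length $\delta$, the function $\ell-E$ is consequently at least the smaller of its endpoint values minus $3\delta^2/2$. The alternating series~(\ref{E}) gives the following bounds.
\begin{center}
\begin{tabular}{c|ccc|cccc}
$\lambda$&$1/7$&$1/4$&$1/3$&$1/3$&$3/8$&$5/12$&$1/2$\\\hline
$\ell\ge$&0.9667&0.9003&0.8269&0.8177&0.8056&0.7969&0.7900\\
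$E\le$&0.9145&0.8258&0.7787&0.7787&0.7627&0.7514&0.7425
\end{tabular}
\end{center}
On the five subintervals, $\ell-E$ is therefore at least $0.034$, $0.037$, $0.036$, $0.040$, and $0.035$, respectively. All these values exceed $1/30$.

\begin{thebibliography}{99}

\bibitem{schafer} R.~W. Schafer, L.~R. Rabiner, A digital signal processing approach to interpolation, Proc. IEEE 61 (1973) 692--702.

\bibitem{LB07} M. Lanucara, R. Borghi, Resampling of band-limited Gaussian random signals with flat power spectrum, available through 1-bit quantized samples, IEEE Trans. Signal Process. 55 (2007) 3987--3994.

\bibitem{LB10} M. Lanucara, R. Borghi, Resampling and requantization of band-limited Gaussian stochastic signals with flat power spectrum, Digital Signal Process. 20 (2010) 900--915; arXiv:0803.1945.

\bibitem{kedem} B. Kedem, E. Slud, Time series discrimination by higher order crossings, Ann. Statist. 10 (1982) 786--794.

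\bibitem{hormander} L. H\"ormander, Some inequalities for functions of exponential type, Math. Scand. 3 (1955) 21--27.

\bibitem{cotlar} M. Cotlar, A unified theory of Hilbert transforms and ergodic theorems, Rev. Mat. Cuyana 1 (1955) 105--167.

\bibitem{boas} R.~P. Boas, Entire Functions, Academic Press, New York, 1954, Ch.~11.

\bibitem{SW} E.~M. Stein, G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications, J. Math. Mech. 8 (1959) 263--284.

\bibitem{riesz} M. Riesz, Sur les fonctions conjugu\'ees, Math. Z. 27 (1928) 218--244.

\bibitem{goles} E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, Discrete Math. 30 (1980) 187--189.

\bibitem{kosko} B. Kosko, Bidirectional associative memories, IEEE Trans. Syst. Man Cybern. 18 (1988) 49--60.

\bibitem{garcia} S.~R. Garcia, J. Mashreghi, W.~T. Ross, Real complex functions, arXiv:1510.09109.

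\bibitem{szarek} S.~J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197--208.

\end{thebibliography}

\end{document}
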